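# Optimal Target Dimension for Online Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online principal component analysis, in which each input vector must be mapped irrevocably to $\mathbb R^\ell$ before the next one arrives. We determine, up to absolute constants, the least $\ell$ for which the reconstruction error is within a factor $1+\epsilon$ of that of offline rank-$k$ PCA. It is $\Theta(k\log(1/\epsilon))$ for randomized algorithms and $\Theta(k/\epsilon)$ for deterministic ones. The upper bounds use an isometric decoder and do not depend on the length, dimension or conditioning of the data. The lower bounds hold even for additive error and arbitrary linear decoders. Earlier bounds were polynomial in $1/\epsilon$. For the spectral-norm variant with linear decoders, we show that $\ell=k$ suffices.

## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be revealed one at a time. After seeing $x_t$, an algorithm outputs a code $y_t\in\mathbb R^\ell$, $\ell\le d$, which it can never revise. With $X=[x_1,\dots,x_n]$ and $Y=[y_1,\dots,y_n]$, its error is
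$$\mathcal E(Y)=\min_{\Phi^\top\Phi=I_\ell}\|X-\Phi Y\|_F^2. \tag{1}$$
The benchmark is $\mathrm{OPT}_k$, the squared Frobenius distance from $X$ to the matrices of rank at most $k$. We ask how large $\ell$ must be to guarantee $\mathcal E(Y)\le(1+\epsilon)\mathrm{OPT}_k$.

This problem was introduced by Boutsidis et al. (2015). It describes dimension reduction placed in front of an online learner, which needs all codes in one common coordinate system. It differs from the regret problem of the same name (Warmuth and Kuzmin, 2008; Buzaglo et al., 2026), where every round may use its own decoder.

Boutsidis et al. (2015) obtain the additive guarantee $\mathrm{OPT}_k+\epsilon\|X\|_F^2$ with $\ell=O(k/\epsilon^2)$, given prior information on the norms of the data. Bhaskara et al. (2019) obtain relative error with $\ell=O(k\epsilon^{-2}\log^4(n\kappa))$, where $\kappa$ is a condition number; see also Braverman et al. (2020, Section 3.3). When the decoder may be any linear map, a random projection with $\ell=O(k/\epsilon)$ suffices (Clarkson and Woodruff, 2009). Karnin and Liberty (2015) treat the spectral norm. All these bounds are polynomial in $1/\epsilon$. To our knowledge no matching lower bound was known, and it was open whether the dependence on $n$ and $\kappa$ is necessary in (1).

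We settle these questions. Randomized algorithms need dimension $\Theta(k\log(1/\epsilon))$, an exponential improvement in the accuracy. Deterministic algorithms need $\Theta(k/\epsilon)$.

The upper bounds have three new ingredients. A Nyström deflation follows the large directions with $O(k)$ coordinates, however fast they grow. A feedback rule makes the code for these directions nearly isometric. A randomized code for the residual then recovers enough of the spectrum beyond the $k$-th eigenvalue to pay for the losses of the first two.

Section 2 describes the algorithm and Section 3 states the results. Section 4 proves them from three estimates, whose proofs are in the supplement.

## 2 Online Embedding with Nyström Deflation

### 2.1 Notations and Auxiliary Streams

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_{(j)}$ for the sum of the $j$ largest singular values. The orthogonal projection onto the range of $B$ is $P_B$. Let $\Sigma_t=\sum_{i\le t}x_ix_i^\top$ have eigenvalues $s_1(t)\ge s_2(t)\ge\cdots$, padded with zeros. We omit $t$ when $t=n$, so that $\mathrm{OPT}_k=\sum_{i>k}s_i$.

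For a contraction $O:\mathbb R^\ell\to\mathbb R^d$, define the *gain*
$$\mathcal G_O(X,Y)=2\langle O,XY^\top\rangle-\|Y\|_F^2.$$
It is a linear function of the joint covariance $[X;Y]:=\binom XY\binom XY^{\!\top}$. The singular value decomposition of $XY^\top$ and the Cauchy–Schwarz inequality give
$$\mathcal E(Y)=\|X\|_F^2-\max_{\|O\|\le1}\mathcal G_O(X,Y),\qquad -\|X\|_F^2-2\|Y\|_F^2\le\mathcal G_O(X,Y)\le\|X\|_F^2. \tag{2}$$

A *stream* is a bounded, piecewise continuous, vector-valued function of time. A stream $v$ defines the operator $V:f\mapsto\int fv\,dt$ on $L^2$, so that $VW^\top=\int vw^\top dt$. A code for a stream is *causal* if its value at time $t$ depends only on the stream up to time $t$ and on a random seed.

We hold $x(t)=x_i$ on $(i-1,i]$, construct a causal code $y(t)$, and output $y_i=\int_{i-1}^iy(t)\,dt$. This averaging preserves $XY^\top$ and does not increase $\|Y\|_F$. It therefore suffices to bound the gain of the stream $y$.

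### 2.2 The Embedding Algorithm

Let $J$ be a large absolute integer constant, and put
$$m=2^Jk,\qquad \mu_t=\sum_{k<i\le m}s_i(t).$$
The sequence $\mu_t$ is nondecreasing.

**Algorithm 1.** Draw $j_0$ uniformly from $\{0,\dots,J-1\}$. The *level* of round $t$ is $0$ if $\mu_t=0$. Otherwise it is the least number $2^{j_0+Ji}$, $i\in\mathbb Z$, that is at least $20\mu_t/m$. An *epoch* is a maximal run of rounds with the same level $\Delta$. Each epoch ends with matrices $B\in\mathbb R^{d\times r}$ and $\tilde B\in\mathbb R^{\ell\times r}$ satisfying $\tilde B^\top\tilde B=B^\top B$.

At level $0$ the inputs span at most $k$ dimensions. Output their coordinates $U^\top x_t$ in a Gram–Schmidt basis. End the epoch with $BB^\top=\Sigma_t$, $r\le k$, and $\tilde B=U^\top B$.

In an epoch of positive level, rescale so that $\Delta=1$. Perform Step 1, and then run Steps 2–5 together.

1. *Restart.* Multiply $B$ and $\tilde B$ on the right by an orthogonal matrix that diagonalizes $B^\top B$. Discard the columns of squared norm below $143$, and call the remaining matrices $B_0,\tilde B_0$. Set $\Gamma=B_0B_0^\top$, $M=\tilde B_0$ and $\Theta=0$, and let the columns of $Q$ be an orthonormal basis of the range of $B_0$. Reserve for Step 3 a subspace $\mathcal K\subset\mathbb R^\ell$ orthogonal to the range of $\tilde B_0$. A *fresh vector* is a unit vector orthogonal to $\mathcal K$, to the range of $\tilde B_0$, and to the earlier fresh vectors of this epoch.

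2. *Deflation.* Define
$$H=Q(Q^\top\Gamma Q)^{-1}Q^\top,\quad E=\Gamma-\Gamma H\Gamma,\quad a=Hx,\quad v=x-\Gamma a,\quad u=B^\top a,$$
and let $\dot\Gamma=xx^\top$ and $\dot B=\frac12(x+v)u^\top$. Whenever $E$ has a unit eigenvector $e$ with eigenvalue $1$, a *birth* occurs. Append $e$ to $Q$, add $143ee^\top$ to $\Gamma$, append the column $12e$ to $B$, and append $12\nu$ to $M$, with $\nu$ fresh.

3. *Residual code.* Let $w\in\mathcal K$ be the code for $v$ given by Lemma 8, and let $\dot\Theta=wa^\top$.

4. *Alignment.* Put $A=B^\top(I-\Theta^\top\Theta)B$ and $G=M^\top M$. Let $T\succ0$ solve $TGT=A$. Set
$$\tilde B=MT+\Theta B,\qquad y=\tilde Bu+w,\qquad \dot M=M(T-\tfrac12I)uu^\top.$$

5. *Repair.* While $T$ has a unit eigenvector $g$ with eigenvalue outside $(\frac14,4)$, take a fresh $\nu$ and put $\sigma=1/(2g^\top G^{-1}g)$. Eigenvalues at least $4$ are treated first, by $M\leftarrow M+\sqrt\sigma\,\nu g^\top$. An eigenvalue at most $\frac14$ is treated by
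$$M\leftarrow M-\sqrt\sigma\,hg^\top,\qquad h=\sqrt\sigma\,MG^{-1}g+\nu/\sqrt2.$$

**Remark 1.** 1) The matrix $\Gamma H\Gamma$ is a Nyström approximation of $\Gamma$. Its error $\|E\|=\|(I-P_{\Gamma^{1/2}Q})\Gamma^{1/2}\|^2$ is a projection error of the kind used for sketched regression (Rudi et al., 2015; Lin and Cevher, 2018). The update of $B$ is a form of recursive least squares, as in subspace tracking (Yang, 1995).

2) The resource we study is $\ell$. The algorithm stores $\Sigma_t$ and integrates differential equations. We make no claim about its running time, and our absolute constants are very large.

## 3 Approximation Results

### 3.1 Assumptions

The input is arbitrary, and nothing about it is known in advance. For a randomized algorithm, it is fixed independently of the seed. We take $1\le k\le d$ and $0<\epsilon\le\frac12$. If a stated target dimension exceeds $d$, the algorithm simply outputs $x_t$.

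The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. Lower bounds are stated for the smaller error
$$\mathcal E_{\rm lin}(Y)=\min_{\Phi\in\mathbb R^{d\times\ell}}\|X-\Phi Y\|_F^2.$$

### 3.2 Results for Randomized Algorithms

**Theorem 1.** *Algorithm 1 can be run with $\ell\lesssim k\log(1/\epsilon)$ so that, on every input,*
$$\mathbb E\,\mathcal E(Y)\le(1+\epsilon)\mathrm{OPT}_k.$$

The same proof removes the factor $1+\epsilon$ at a cost logarithmic in the ambient dimension.

**Corollary 2.** *With $\ell\lesssim k\log(2d/k)$, one can achieve $\mathbb E\,\mathcal E(Y)\le\mathrm{OPT}_k$ on every input.*

**Theorem 3.** *For every randomized algorithm with target dimension $\ell\ge k$, there is a fixed nonzero input on which*
$$\mathbb E\,\mathcal E_{\rm lin}(Y)\ge\mathrm{OPT}_k+2^{-48\ell/k}\|X\|_F^2.$$

We have $\mathrm{OPT}_k\le\|X\|_F^2$, and inputs of rank $k$ force $\ell\ge k$ for any relative guarantee. Hence Theorem 1 is optimal for all $k$ and $\epsilon$.

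### 3.3 Results for Deterministic Algorithms

**Theorem 4.** *1) There is a deterministic algorithm with $\ell\lesssim k/\epsilon$ and $\mathcal E(Y)\le(1+\epsilon)\mathrm{OPT}_k$ on every input.*

*2) If a deterministic algorithm with $\ell\ge k$ satisfies $\mathcal E_{\rm lin}(Y)\le\mathrm{OPT}_k+\epsilon\|X\|_F^2$ on every input, then $\ell+1\ge k/\epsilon$.*

**Remark 2.** Part 1) also covers inputs chosen in response to earlier codes. Compared with Bhaskara et al. (2019), it removes the randomization, a factor $1/\epsilon$, and all dependence on $n$ and $\kappa$.

### 3.4 Results for the Spectral Norm

Karnin and Liberty (2015) measure the error by $\|X-XY^+Y\|^2$, where $Y^+$ is the pseudoinverse. They obtain $s_{k+1}+\epsilon s_1$ with $\ell=O(k\epsilon^{-2}\log n)$, and a comparable error with $\ell=O(k/\epsilon)$ when the error level is supplied in advance. In their model no extra dimension is needed.

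**Theorem 5.** *There is a deterministic algorithm with $\ell=k$ and $\|X-XY^+Y\|^2\le(1+\epsilon)s_{k+1}$ on every input.*

The decoder in Theorem 5 may be badly conditioned, unlike those in Theorems 1 and 4.

## 4 Proof

We state three estimates for a single epoch and then combine them across epochs. Constants in this section do not depend on $J$ or on the parameter $\alpha$ below, unless we say so.

### 4.1 Deterministic Estimates

Consider an epoch in units where $\Delta=1$. Integrals start at the beginning of the epoch. Let $e_1,e_2,\dots$ be the birth vectors, $\nu_1,\nu_2,\dots$ their fresh vectors, and $r$ the final number of columns of $B$.

**Lemma 6.** *The following hold throughout the epoch.*

*1) $Q^\top Q=I$, $\ BB^\top=\Gamma H\Gamma$, $\ x=Bu+v$, $\ Q^\top v=0$, and $B^\top B\succeq143I$.*

*2) $0\preceq E\preceq VV^\top=E+\sum_ie_ie_i^\top\preceq I$.*

*3) $\|\int aa^\top dt\|\le1/100$.*

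*4) If $B_0B_0^\top+\int xx^\top dt$, taken over the whole epoch, has at most $N$ eigenvalues above $\frac14$, then $r\le577N$.*

To record the codes actually emitted, take any $R_0$ of the size of $\tilde B_0$. Let $R$ start at $R_0$, follow $\dot R=(y-\frac12Ru)u^\top$, and receive the column $12\nu_i$ at the $i$-th birth. Put $\hat v=y-Ru$.

**Proposition 7.** *Suppose $\|W\|^2\le2$. Then Steps 4 and 5 are well defined, $\tilde B^\top\tilde B=B^\top B$, and the epoch uses at most $C(r+\|W\|_F^2)$ fresh vectors. At its end, with $X,Y$ restricted to the epoch,*
$$[X;Y]+[B_0;R_0]+144\sum_i[e_i;\nu_i]=[B;R]+[V;\hat V], \tag{3}$$
$$\|\tilde B-R\|_F^2+\|\hat V\|_F^2+\|V(\hat V-W)^\top\|_*\lesssim r+\|W\|_F^2+\|\tilde B_0-R_0\|_F^2. \tag{4}$$

The right side of (4) does not involve the magnitude of $B$. This is why no condition number appears in our results.

### 4.2 Probabilistic Estimates

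**Lemma 8.** *Let $\alpha,\theta\in(0,\frac12]$ and $D\ge2$. There is a randomized causal code $w$ of dimension at most $C_\theta m\log D$ such that, for every stream $v$ with $\|V\|\le1$, the following hold with $\gamma=\|VW^\top\|_*$.*

*1) Surely, $\|W\|^2\le2$, $\ \gamma\le m$, and $\|W\|_F^2\le2\alpha\gamma+\theta m$.*

*2) If $\|V\|_F^2\le Dm$, then $\mathbb E\gamma\ge\frac\alpha8\big(\|VV^\top\|_{(m)}-2\theta m\big)$.*

*A deterministic causal code of dimension at most $C_\theta mD$ has the same properties. The constant $C_\theta$ depends only on $\theta$.*

### 4.3 Proof for the Upper Bounds

*Proof of Theorem 1.* We use Lemma 8 with $\theta=2^{-J}$ and $D=C_1/\epsilon$, drawing independent randomness in each epoch. The absolute constants $C_1$, $\alpha$ and $J$ are chosen below. Write $\mu=\mu_n$. If $\mu=0$ the error is zero, so assume $\mu>0$.

Return to the original units. Let epoch $j$ have level $\Delta_j$ and end at time $t_j$, with $\Delta_0=0$. Consecutive levels satisfy
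$$m\Delta_{j-1}\le k\Delta_j. \tag{5}$$
Quantities without an epoch index refer to the end of the last epoch.

**Step 1: a covariance identity.** Set $R=\tilde B$ at the end of epoch $0$. At each restart, rotate and discard the columns of $R$ together with those of $B$. Let $B_j^-,R_j^-$ be the columns discarded at the start of epoch $j$. Summing (3) gives
$$[X;Y]+144\sum_j\Delta_j\sum_i[e_{ji};\nu_{ji}]=[B;R]+\sum_j[V_j;\hat V_j]+\sum_j[B_j^-;R_j^-]. \tag{6}$$
The same identity holds for the prefix ending at any $t_j$.

**Step 2: sizes of the terms.** The birth vectors of one epoch are orthonormal. The upper left block of (6) therefore shows that, at the end of epoch $j-1$,
$$B_{j-1}B_{j-1}^\top\preceq\Sigma_{t_{j-1}}+288\Delta_{j-1}I, \tag{7}$$
where $B_{j-1}$ denotes the final value of $B$ in that epoch. For $J\ge12$ we have $288\Delta_{j-1}\le\Delta_j/8$. Part 4) of Lemma 6 then gives
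$$r_j\le577N_j,\qquad N_j=\#\{i:s_i(t_j)>\Delta_j/8\}.$$
Moreover $N_j<m$, because $s_m(t_j)\le2\mu_{t_j}/m\le\Delta_j/10$.

By Lemma 8, $\gamma_j\le m\Delta_j$ and $\|W_j\|_F^2\le2m\Delta_j$. Each epoch thus needs at most $Cm$ fresh vectors, and $\ell=\dim\mathcal K+Cm$ suffices.

Let $\rho_j$ be the value of $\|\tilde B-R\|_F^2$ at the end of epoch $j$. Inequality (4) gives $\rho_j\le C(m\Delta_j+\rho_{j-1})$, with $\rho_0=0$. If $2^J\ge2C$, induction yields $\rho_j\le2Cm\Delta_j$. Applying (4) again,
$$\rho_j+\|\hat V_j\|_F^2+\|V_j\hat V_j^\top\|_*\lesssim m\Delta_j. \tag{8}$$
For the discarded columns, (7) and (5) give
$$\|B_j^-\|_F^2\le143k\Delta_j+\sum_{k<i\le r_{j-1}}\big(s_i(t_{j-1})+288\Delta_{j-1}\big)\lesssim k\Delta_j. \tag{9}$$
Since $\|R_j^-\|_F\le\|B_j^-\|_F+\sqrt{\rho_{j-1}}$, we also have $\|R_j^-\|_F^2\lesssim k\Delta_j$.

**Step 3: the decoder.** Choose a contraction $\Omega$ with $\langle\Omega,V\hat V^\top\rangle=\|V\hat V^\top\|_*$, and put
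$$O=B\tilde B^++(I-P_B)\,\Omega\,(I-P_{\tilde B}).$$
As $\tilde B^\top\tilde B=B^\top B$, this is a contraction with $O^\top B=\tilde B$. Hence $\mathcal G_O(B,R)=\|B\|_F^2-\rho$. The matrix $O-\Omega$ has rank at most $2r$ and norm at most $2$, and $\|V\|^2\le\Delta$. Therefore
$$\mathcal G_O(V,\hat V)\ge2\|V\hat V^\top\|_*-4\sqrt{2r\Delta}\,\|\hat V\|_F-\|\hat V\|_F^2.$$

Put $\Lambda=(k+N)\Delta$. By Lemma 8, (8) and (5), the right side of (4) in the last epoch is at most $C(\Lambda+\alpha\gamma)$. It follows that
$$\mathcal G_O(B,R)+\mathcal G_O(V,\hat V)\ge\|B\|_F^2+2\gamma-C(\Lambda+\alpha\gamma).$$
Now apply $\mathcal G_O$ to (6). By (2), the births cost at most $144\sum_jr_j\Delta_j\lesssim\Lambda$. The earlier residuals and the discarded columns cost at most $Ck\Delta$, by (8), (9) and geometric summation. Fix $\alpha\le\frac12$ so that $C\alpha\le1$. We obtain
$$\mathcal G_O(X,Y)\ge\|B\|_F^2+\gamma-C\Lambda. \tag{10}$$

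**Step 4: comparison with the spectrum.** The upper left block of (6), together with $\|V_j\|^2\le\Delta_j$, (5) and (9), gives
$$\|\Sigma\|_{(i)}\le\|B\|_F^2+\|VV^\top\|_{(i)}+Ck\Delta\qquad(i\le m). \tag{11}$$
In particular $\|B\|_F^2\ge\|\Sigma\|_{(k)}-Ck\Delta$. By (2) and (10), we always have
$$\mathcal E(Y)\le\mathrm{OPT}_k+C\Lambda. \tag{12}$$

Suppose next that $\mu\ge\epsilon\,\mathrm{OPT}_k$. Take the trace of the same block on the orthogonal complement of $k$ leading eigenvectors of $\Sigma$. Using $\mu\le m\Delta/20$,
$$\|V\|_F^2\le k\Delta+\mathrm{OPT}_k+144\sum_jr_j\Delta_j\le C_1m\Delta/\epsilon.$$
This fixes $C_1$. The stream $v$ and the matrix $B$ depend only on the input and $j_0$, so Part 2) of Lemma 8 applies conditionally on $j_0$. Combine (11) for $i=m$ and $i=k$ with weights $\alpha/8$ and $1-\alpha/8$. Substituting into (10) gives
$$\mathbb E[\mathcal E(Y)\mid j_0]\le\mathrm{OPT}_k-\alpha\mu/8+C\Lambda. \tag{13}$$

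**Step 5: averaging over $j_0$.** The final level $\Delta$ is uniform over the $J$ smallest powers of two that are at least $20\mu/m$. Thus $\mathbb E[k\Delta]\le40\mu/J$, and $\mathbb E[\Delta\mathbf 1\{\Delta<8s_i\}]\le16s_i/J$ for every $i$. Since $N<m$,
$$\mathbb E\Lambda\le2\,\mathbb E[k\Delta]+\sum_{k<i\le m}\frac{16s_i}J\le\frac{96\mu}J.$$
Choose $J$ so large that $C\,\mathbb E\Lambda\le\alpha\mu/8$. If $\mu\ge\epsilon\,\mathrm{OPT}_k$, then (13) gives $\mathbb E\,\mathcal E(Y)\le\mathrm{OPT}_k$. Otherwise (12) gives $\mathbb E\,\mathcal E(Y)\le\mathrm{OPT}_k+\mu\le(1+\epsilon)\mathrm{OPT}_k$. Since $J$ is absolute, $\ell\lesssim k\log(1/\epsilon)$. ∎

*Proof of Corollary 2.* As $m-k\ge k$, we always have $\mu\ge(k/d)\mathrm{OPT}_k$. With $\epsilon=k/(2d)$, the first case of Step 5 therefore applies. ∎

*Proof of Theorem 4, Part 1).* Use the deterministic code of Lemma 8. Run one copy of Algorithm 1 for each value of $j_0$, concatenate their codes, and divide by $\sqrt J$. If $O_0,\dots,O_{J-1}$ are their decoders, then $[O_0,\dots,O_{J-1}]/\sqrt J$ is a contraction. Its gain is the average of the $J$ gains, which is the quantity bounded above. ∎

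### 4.4 Proof for the Lower Bounds

Let $\Pi$ be the projection onto the row space of $Y$. Then $\mathcal E_{\rm lin}(Y)=\|X\|_F^2-\operatorname{tr}(X\Pi X^\top)$, and $X\Pi X^\top$ has rank at most $\ell$.

*Proof of Theorem 3.* Put $L=\lceil11\ell/k\rceil\le12\ell/k$ and $d_i=\ell\,4^{2L-i}$ for $1\le i\le L$. Let $\mathcal V_1=\mathbb R^{d_1}$, and let $\mathcal V_{i+1}$ be a uniformly random $d_{i+1}$-dimensional subspace of $\mathcal V_i$. In phase $i$, present an orthonormal basis $X_i$ of $\mathcal V_i$ that depends only on $\mathcal V_i$. Then
$$\|\Sigma\|_{(k)}=kL,\qquad\|X\|_F^2\le\ell\,16^L.$$

Let $\Pi_i$ project onto the row space of the codes of phase $i$. Then $\Pi\preceq\bigoplus_i\Pi_i$, so
$$X\Pi X^\top\preceq\sum_iP_i,\qquad P_i=X_i\Pi_iX_i^\top.$$
Each $P_i$ projects onto a subspace of $\mathcal V_i$ of dimension at most $\ell$. Given the seed and the first $i$ phases, $P_i$ is fixed, while $\mathcal V_j$ is uniform in $\mathcal V_i$ for $j>i$.

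For a fixed unit vector $g\in\mathcal V_i$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$\mathbb P\big(\|P_{\mathcal V_j}g\|^2\ge4d_j/d_i\big)\le e^{d_j(\ln4-3)/2}\le e^{-0.8d_j}.$$
Take a $\frac12$-net, of size at most $5^\ell$, of the unit sphere in the range of $P_i$. Except with probability $5^\ell e^{-0.8d_j}\le e^{-4^L/2}$, we get
$$\|P_jP_i\|\le\|P_{\mathcal V_j}P_i\|\le4\cdot2^{i-j}.$$

The norm of $\sum_iP_i$ equals that of the block Gram matrix of orthonormal bases of the ranges. If all the above bounds hold, it is at most $1+2\sum_{j\ge1}4\cdot2^{-j}=9$. It is always at most $L$. Hence
$$\mathbb E\operatorname{tr}(X\Pi X^\top)\le\ell\,\big(9+L^3e^{-4^L/2}\big)\le10\ell.$$
The expected excess error is at least $kL-10\ell\ge\ell\ge16^{-L}\|X\|_F^2$. Some fixed choice of the subspaces attains this bound. ∎

*Proof of Theorem 4, Part 2).* The adversary is a subspace version of the paging adversary of Sleator and Tarjan (1985). Work in $\mathbb R^{\ell+1}$, and let $S_t$ be the value of $X\Pi X^\top$ after round $t$. Choose a unit vector $x_t$ orthogonal to the range of $S_{t-1}$.

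The new row space lies in the direct sum of the old one and $\mathbb R$. Thus $S_t\preceq S_{t-1}+x_tx_t^\top$, and $\|S_t\|\le1$ by induction. It follows that $\mathcal E_{\rm lin}(Y)\ge n-\ell$, whereas $\mathrm{OPT}_k\le n-nk/(\ell+1)$ and $\|X\|_F^2=n$. Let $n\to\infty$. ∎

### 4.5 Proof for the Spectral Norm

*Proof of Theorem 5.* We use the inertia argument behind the Schur subspace estimator of van der Veen (1996), with a threshold that increases over time. Let $X_t,Y_t$ be the first $t$ columns, and let $E_t=X_t(I-Y_t^+Y_t)X_t^\top$. While $X_t$ has rank at most $k$, output exact coordinates, so that $E_t=0$. Afterwards we maintain
$$\operatorname{rank}Y_t=k,\qquad E_t\prec\lambda_tI,\qquad\lambda_t=(1+\epsilon)s_{k+1}(t).$$

Since $\lambda_t$ is positive and nondecreasing, $Z=\lambda_tI-E_{t-1}\succ0$. Let $\mathcal W\subset\mathbb R^t$ be the direct sum of the row space of $Y_{t-1}$ and $\mathbb R$. It has dimension $k+1$, and
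$$\lambda_tI-\Sigma_t=Z-X_tP_{\mathcal W}X_t^\top.$$
The left side has at most $k$ nonpositive eigenvalues. By Sylvester's law of inertia, some unit vector $f=(f',f_t)\in\mathcal W$ satisfies $\|Z^{-1/2}X_tf\|<1$. This condition is open, so we may take $f_t\ne0$.

Output $y_t=-Y_{t-1}f'/f_t$. The row space of $Y_t$ is then the orthogonal complement of $f$ in $\mathcal W$. Hence $E_t=E_{t-1}+X_tff^\top X_t^\top\prec\lambda_tI$. ∎

## 5 Conclusion

Committing to each code on arrival costs a factor $\Theta(\log(1/\epsilon))$ in dimension for randomized algorithms and $\Theta(1/\epsilon)$ for deterministic ones. These orders are the same for isometric and for general linear decoders. In the spectral norm with linear decoders, no extra dimension is needed. It remains to attain the Frobenius bounds with moderate constants and low running time.

## Supplementary: Proofs for Section 4

### A.1 Proof of Lemma 6

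**Parts 1) and 2).** The definitions give $E\succeq0$, $EQ=0$, $Q^\top v=0$ and $H\Gamma H=H$. A birth vector is therefore orthogonal to the columns of $Q$, and $Q^\top Q=I$ is preserved. So is $\Gamma\succeq143QQ^\top$.

Between births, differentiation gives
$$\dot H=-aa^\top,\qquad\tfrac d{dt}(\Gamma H)=va^\top,\qquad\dot E=vv^\top.$$
At a birth, put $f=e-H\Gamma e$ and $\Gamma'=\Gamma+143ee^\top$. Then $\Gamma'f=Ee+143e=144e$. Thus $Q^\top\Gamma'f=0$ and $f^\top\Gamma'f=144$. Computing the new $H$ in the basis $[Q,f]$ yields
$$H'=H+\tfrac1{144}ff^\top,\qquad\Gamma'H'=\Gamma H+ef^\top,\qquad\Gamma'H'\Gamma'=\Gamma H\Gamma+144ee^\top.$$
In particular $E'=E-ee^\top$. Initially $E=0$, and the birth rule keeps $E\preceq I$. Together with $EQ=0$, this proves Part 2).

Between births, both $BB^\top$ and $\Gamma H\Gamma$ solve the linear equation
$$\dot Z=\tfrac12(x+v)a^\top Z+\tfrac12Za(x+v)^\top.$$
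They have the same initial value and the same jumps, so they agree. Hence $Bu=\Gamma H\Gamma a=\Gamma a=x-v$. Finally, $Q^\top B$ is square and $Q^\top BB^\top Q=Q^\top\Gamma Q\succeq143I$. Thus $B^\top B\succeq B^\top QQ^\top B\succeq143I$.

**Part 3).** Let the $i$-th birth occur at time $\tau_i$, and put $\omega_i(t)=\langle v(t),e_i\rangle\mathbf 1\{t\le\tau_i\}$. By Part 2), $VV^\top e_i=e_i$ at time $\tau_i$. The functions $\omega_i$ are therefore orthonormal in $L^2$.

Initially $\Gamma H=Q_0Q_0^\top$, where $Q_0$ is the initial value of $Q$. The evolution of $\Gamma H$ then gives $f_i=e_i-\int a\,\omega_i\,dt$. With $\chi=\|\int aa^\top dt\|^{1/2}$, the matrix $[Q_0,f_1,f_2,\dots]$ thus has norm at most $1+\chi$. The evolution of $H\succeq0$ gives
$$\int aa^\top dt\preceq\tfrac1{143}\Big(Q_0Q_0^\top+\sum_if_if_i^\top\Big).$$
Hence $\sqrt{143}\,\chi\le1+\chi$, and $\chi\le1/10$.

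**Part 4).** Put $\Sigma'=B_0B_0^\top+\int xx^\top dt$. Just before a birth, define the seminorm
$$|g|^2=\min_{c\in\operatorname{range}Q}\Big\{(g-c)^\top\Sigma'(g-c)+143\sum_i\langle e_i,c\rangle^2\Big\}.$$
If $Q^\top g=0$, then $|g|^2=g^\top Eg\le\|g\|^2$. If $g\in\operatorname{range}Q$, then $|g|^2\le143\|g\|^2$. So $|g|\le12\|g\|$ for all $g$. Taking $c=0$ also gives $|g|^2\le g^\top\Sigma'g$.

Let $P$ project onto the eigenvectors of the final $\Sigma'$ with eigenvalues above $\frac14$. The birth vector satisfies
$$1=|e|\le|Pe|+|(I-P)e|\le12\|Pe\|+\tfrac12.$$
The birth vectors are orthonormal, so there are at most $576N$ of them. Moreover $B_0$ has at most $N$ columns. ∎

### A.2 Proof of Proposition 7

For $G,A\succ0$, let $T(G,A)$ be the positive definite solution of $TGT=A$, and define
$$\Psi(G,A)=\operatorname{tr}G+\operatorname{tr}A-2\operatorname{tr}(G^{1/2}AG^{1/2})^{1/2}.$$
We use the following standard facts (Bhatia, 2007, Chapter 4; Bhatia et al., 2019).

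- $T(G,A)$ is the geometric mean of $G^{-1}$ and $A$. It increases with $A$, decreases with $G$, and satisfies $T(cG,c'A)=\sqrt{c'/c}\,T(G,A)$.
- $\Psi\ge0$, with gradients $\nabla_G\Psi=I-T$ and $\nabla_A\Psi=I-T^{-1}$.
- $\operatorname{tr}(G^{1/2}AG^{1/2})^{1/2}$ is increasing in each positive semidefinite argument.

**A comparison matrix.** By Lemma 6, $\|\Theta\|^2\le\|W\|^2/100\le1/50$. The rows of $\Theta$ lie in the range of $Q$. Hence $\Theta v=0$, and $\Theta e=0$ at a birth. Between births,
$$\dot B=(v+\tfrac12Bu)u^\top,\qquad\tfrac d{dt}(\Theta B)=(w+\tfrac12\Theta Bu)u^\top. \tag{14}$$

Let $P$ project onto the range of $B$ at the end of the epoch, and put
$$A_*=B^\top(P-\Theta^\top\Theta)B.$$
This matrix is used only in the analysis, and equals $A$ at the end. Since $BB^\top\preceq\Gamma$ and $\Gamma$ increases, $\|(I-P)B\|^2$ is at most the final value of $\|E\|$, hence at most $1$. Consequently
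$$A-I\preceq A_*\preceq A,\qquad A\succeq100I,\qquad A_*\succeq\tfrac12B^\top B\succeq\tfrac12A. \tag{15}$$

Whenever $T\preceq4I$, we have $G=T^{-1}AT^{-1}\succeq\frac{25}4I$. A repair of the first kind adds $\sigma gg^\top$ to $G$. In a repair of the second kind, $\|h\|=1$ and $M^\top h=\sqrt\sigma g$. It thus replaces $M$ by $(I-hh^\top)M$ and subtracts $\sigma gg^\top$ from $G$.

In both cases $\sigma gg^\top\preceq G/2$. Repairs of the second kind occur only when $T\prec4I$. Therefore $G\succeq3I$ always, and every repair has $\sigma\ge\frac32$.

**Between jumps.** Here $\frac14I\preceq T\preceq4I$. Write $T_*=T(G,A_*)$ and $\Psi=\Psi(G,A_*)$, and put
$$p=M(T-I)u,\qquad p_*=M(T_*-I)u,\qquad\xi=B^\top(Pv-\Theta^\top w).$$
By (14) and $\dot M=(p+\frac12Mu)u^\top$, the derivatives $\dot G$ and $\dot A_*$ are the symmetric parts of $(2M^\top p+Gu)u^\top$ and $(2\xi+A_*u)u^\top$. The gradient formulas and $A_*=T_*GT_*$ give
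$$\dot\Psi=\|p_*\|^2-2\langle p_*,p\rangle+2\xi^\top(I-T_*^{-1})u.$$
Also $\|A_*^{1/2}(I-T_*^{-1})u\|=\|p_*\|$. With $\zeta=\|A_*^{-1/2}\xi\|$, it follows that
$$\dot\Psi\le\|p-p_*\|^2-\|p\|^2+2\zeta\|p_*\|\le2\|p-p_*\|^2-\tfrac12\|p\|^2+3\zeta^2. \tag{16}$$

To bound $p-p_*$, put $K=G^{1/2}TG^{1/2}$ and $K_*=G^{1/2}T_*G^{1/2}$. Their squares are $G^{1/2}AG^{1/2}$ and $G^{1/2}A_*G^{1/2}$. By (15) and $T\succeq\frac14I$,
$$0\preceq K^2-K_*^2\preceq G\preceq4K.$$
Thus $(K-2I)^2\preceq K_*^2+4I$. Operator monotonicity of the square root gives
$$K-2I\preceq(K_*^2+4I)^{1/2}\preceq K_*+2I,$$
and also $K_*\preceq K$. Hence $\|K-K_*\|\le4$. Using $G^{-1}=TA^{-1}T$, $A\succeq100I$ and $G\succeq\frac{25}4I$, we get
$$\|p-p_*\|\le4\|G^{-1/2}u\|=4\|A^{-1/2}Tu\|\le4\|A^{-1/2}u\|+\tfrac4{25}\|p\|.$$
By (15), $u^\top A^{-1}u\le2\|a\|^2$ and $\zeta^2\le2\|Pv-\Theta^\top w\|^2$. Substituting into (16),
$$\dot\Psi+\tfrac14\|p\|^2\le C\big(\|a\|^2+\|Pv\|^2+\|w\|^2\big). \tag{17}$$
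By Lemma 6, the right side has integral at most $C(r+\|W\|_F^2)$.

**At jumps.** Initially $G=A$, so $\Psi\le\operatorname{tr}(A-A_*)\le r$.

A birth replaces $G$ by $G\oplus144$ and borders $A_*$ with a diagonal entry at most $144$. Comparison with $G\oplus0$ shows that the square-root term in $\Psi$ does not decrease. So $\Psi$ grows by at most $288$.

For a repair, move $G$ along the segment joining its old and new values, and let $T$ denote its value before the repair.

- In the first kind, $T_*\succeq T/\sqrt3$ along the segment, so $g^\top T_*g>2$.
- In the second kind, $T_*\preceq\sqrt2\,T$ along the segment, so $g^\top T_*g<\frac12$.

By the gradient formula, either kind lowers $\Psi$ by at least $\sigma/2$. Together with (17), this gives
$$\Psi+\tfrac14\int\|p\|^2dt+\tfrac12\sum_{\rm repairs}\sigma\ \lesssim\ r+\|W\|_F^2 \tag{18}$$
after any finite number of repairs. Since $\sigma\ge\frac32$, the number of repairs, and hence of fresh vectors, is bounded as claimed. Between jumps, the equation for $M$ is locally Lipschitz and $T$ is bounded. The process therefore exists for the whole epoch.

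**The emitted codes.** The range of $M$ is orthogonal to $\mathcal K$, so
$$\tilde B^\top\tilde B=TGT+B^\top\Theta^\top\Theta B=B^\top B.$$

Put $\mathcal D=M+\Theta B-R$. Since $y=(M+\Theta B)u+p+w$, we have $\hat v=w+p+\mathcal Du$. Between jumps, (14) gives $\dot{\mathcal D}=-\frac12\mathcal Duu^\top$. A birth appends a zero column to $\mathcal D$.

By linearity, split $\mathcal D$ into three parts, generated by its initial value and by the two kinds of repair. Between jumps, each part $\mathcal D'$ keeps its range and satisfies $\frac d{dt}\|\mathcal D'\|_F^2=-\|\mathcal D'u\|^2$.

The vectors $\nu$ in repairs of the first kind are orthonormal. So are the vectors $h$ in repairs of the second kind: after such a repair, the range of $M$ and all later fresh vectors remain orthogonal to $h$. Each repair therefore increases the squared norm of its own part by exactly $\sigma$. We conclude that
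$$\|\mathcal D\|_F^2+\int\|\mathcal Du\|^2dt\le3\Big(\|\tilde B_0-R_0\|_F^2+\sum_{\rm repairs}\sigma\Big). \tag{19}$$

At the end of the epoch, $\tilde B-R=M(T-I)+\mathcal D$ and $\|M(T-I)\|_F^2=\Psi$. So (18) and (19) bound the first two terms of (4), and also $\|\hat V-W\|_F^2$. The stream $\hat v-w$ lies in the span of the fresh vectors and the columns of $\tilde B_0$ and $R_0$. This span has dimension at most $C(r+\|W\|_F^2)$. As $\|V\|\le1$,
$$\|V(\hat V-W)^\top\|_*\lesssim(r+\|W\|_F^2)^{1/2}\,\|\hat V-W\|_F,$$
which completes the proof of (4).

Finally, $Z=\binom BR$ and $z=\binom xy$ satisfy $\dot Z=(z-\frac12Zu)u^\top$. Hence
$$\tfrac d{dt}ZZ^\top=zz^\top-(z-Zu)(z-Zu)^\top.$$
Integrating and adding the birth columns gives (3). ∎

### A.3 Proof of Lemma 8

We use a continuous-time form of the procedure of Boutsidis et al. (2015) and Karnin and Liberty (2015). To *threshold* a stream $v$ at $\lambda>0$, start with $P=0$. Whenever $(I-P)VV^\top(I-P)$, computed up to the current time, has a unit eigenvector $e$ with eigenvalue $\lambda$, add $ee^\top$ to $P$. The output is $z_\lambda=Pv$. It can be written causally in $\operatorname{rank}P$ coordinates.

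Put $F(\lambda)=\operatorname{tr}(VV^\top-\lambda I)_+$, which is continuous and nondecreasing in time.

**Lemma 9.** *At every time, and for $0\le\lambda'<\lambda$,*
$$\|V-Z_\lambda\|^2\le\lambda,\qquad\|Z_\lambda\|_F^2\le F(\lambda)\le2\|VZ_\lambda^\top\|_*,\qquad\operatorname{rank}P\le\frac{F(\lambda')}{\lambda-\lambda'}.$$

*Proof.* Write $Z=Z_\lambda$. We have
$$(V-Z)(V-Z)^\top=(I-P)VV^\top(I-P)+\lambda P,$$
because both sides have the same derivative and neither jumps. This gives the first bound.

Taking traces gives $0\le\|Z\|_F^2=\operatorname{tr}P(VV^\top-\lambda I)\le F(\lambda)$. It follows that
$$(\lambda-\lambda')\operatorname{rank}P\le\operatorname{tr}P(VV^\top-\lambda'I)\le F(\lambda').$$
Finally,
$$VZ^\top+ZV^\top=VV^\top+ZZ^\top-(V-Z)(V-Z)^\top\succeq VV^\top-\lambda I.$$
Take the trace on the positive eigenspace of the right side. ∎

We also need two results on independent random signs $\varepsilon_\iota$.

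- The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991), in dual form, states the following for an absolute $c_0>0$. If $\sum_\iota\mathsf B_\iota\mathsf B_\iota^\top\preceq I$ and $\sum_\iota\mathsf B_\iota^\top\mathsf B_\iota\preceq I$, then for all matrices $\mathsf A_\iota$,
$$\mathbb E\Big\|\sum_\iota\varepsilon_\iota\mathsf A_\iota\Big\|_*\ge c_0\sum_\iota\langle\mathsf A_\iota,\mathsf B_\iota\rangle. \tag{20}$$
- Any norm $S$ of a sum of vectors with random signs satisfies $\mathbb ES^2\le2(\mathbb ES)^2$ (Latała and Oleszkiewicz, 1994). By the Paley–Zygmund inequality, $\mathbb P(S\ge\frac12\mathbb ES)\ge\frac18$.

Let $q=\lceil C_2m/\theta^2\rceil$, with $C_2$ a large absolute constant. Let $\tau$ be the first time at which $F(\theta)=q$, and put $\tau=\infty$ if there is none.

**A code for large residuals.** We construct a causal code $w^\circ$ with the following property. If $\tau<\infty$ and $\|V\|_F^2\le Dm$, then with probability at least $1/16$,
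$$\|W^\circ\|_F^2\le\theta m\qquad\text{and}\qquad\|VW^{\circ\top}\|_*\ge2m. \tag{21}$$

In the deterministic case, emit $\sqrt{\theta m/q}\,z_\theta$ until time $\tau$, stopping earlier if $\|V\|_F^2$ exceeds $Dm$. By Lemma 9, this needs at most $Dm/\theta$ coordinates and satisfies (21).

In the randomized case we weight a range of thresholds exponentially, an idea related to the winner-picking rule of Awerbuch et al. (1996). Put
$$L=\lceil\log_2D\rceil,\qquad\delta=\frac\theta{4L},\qquad\lambda_j=\frac\theta2+j\delta,\qquad p_{ij}=\frac{2^{j-i}}{2L},$$
for $L<i\le2L$ and $0\le j\le i$. Then $\sum_{i,j}p_{ij}\le1$.

Let $\tau_i$ be the first time at which $\sum_jp_{ij}F(\lambda_j)=\delta q/2$. The code has one block of $2q$ coordinates for each $i$. That block emits
$$\beta\sum_{j=0}^i\sqrt{\frac{p_{ij}}{2q}}\ \Xi_{ij}\,z_{\lambda_j}(t)\,\mathbf 1\{t\le\tau_i\},\qquad\beta=\sqrt{\frac m{2q}},$$
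where the $\Xi_{ij}$ are independent $2q\times d$ matrices of random signs. The times $\tau_i$ do not depend on these signs.

Assume $\tau<\infty$ and $\|V\|_F^2\le Dm$. At time $\tau$ we have $p_{ii}F(\lambda_i)\ge q/(2L)\ge\delta q/2$, so $\tau_i\le\tau$. Lemma 9 gives
$$\mathbb E\|W^\circ\|_F^2\le\beta^2L\delta q/2=\theta m/16. \tag{22}$$

Let $S_{ij}$ be the value of $VZ_{\lambda_j}^\top$ at time $\tau_i$, and let $U_{ij}$ be the partial isometry in its polar decomposition. By Lemma 9, its rank is at most $2Dm/\theta$ for $j=0$, and at most $F(\lambda_{j-1})/\delta$ for $j\ge1$. Since $p_{i0}\le1/(4D)$ and $p_{ij}=2p_{i,j-1}$,
$$\sum_jp_{ij}\operatorname{rank}U_{ij}\le\frac m{2\theta}+q\le2q. \tag{23}$$

Let $\mathbf e_c$ be the standard basis of $\mathbb R^d$, and $\mathbf e_{ib}$ that of block $i$. Index the signs by $\iota=(i,j,b,c)$. Then $VW^{\circ\top}=\sum_\iota\varepsilon_\iota\mathsf A_\iota$, and we take test matrices $\mathsf B_\iota$ as follows:
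$$\mathsf A_\iota=\beta\sqrt{\frac{p_{ij}}{2q}}\,S_{ij}\mathbf e_c\mathbf e_{ib}^\top,\qquad\mathsf B_\iota=\sqrt{\frac{p_{ij}}{2q}}\,U_{ij}\mathbf e_c\mathbf e_{ib}^\top.$$
We have $\sum\mathsf B_\iota\mathsf B_\iota^\top=\sum p_{ij}U_{ij}U_{ij}^\top\preceq I$, and (23) gives $\sum\mathsf B_\iota^\top\mathsf B_\iota\preceq I$. By (20) and Lemma 9,
$$\mathbb E\|VW^{\circ\top}\|_*\ge c_0\beta\sum_{i,j}p_{ij}\|S_{ij}\|_*\ge\frac{c_0\beta\theta q}{16}\ge4m,$$
provided $C_2$ is large enough. The second inequality in (21) therefore holds with probability at least $\frac18$. By (22) and Markov's inequality, the first fails with probability at most $\frac1{16}$. This proves (21), using $2qL$ coordinates.

**The final code.** Switch $w^\circ$ off once $\|W^\circ\|_F^2$ reaches $\theta m$. Threshold the resulting stream at $1$, obtaining $z$, and put $w''=w^\circ-z$. By Lemma 9,
$$\|W''\|\le1,\qquad\|W''\|_F^2\le\theta m,\qquad\|VZ^\top\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F\le\theta m.$$
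Thus $\|VW''^\top\|_*\ge m$ on the event (21).

Let $w'=\alpha z_{2\theta}\mathbf 1\{t\le\tau\}$. It needs at most $q/\theta$ coordinates, and $\|W'\|\le\alpha(1+\sqrt{2\theta})\le1$.

Emit $w=(w',w'')$ until $\|VW^\top\|_*$ first reaches $m$, and emit zero afterwards. The dimension is as claimed, $\gamma\le m$, and $\|W\|^2\le2$. Applying Lemma 9 at the time when $w'$ stops gives
$$\|W'\|_F^2\le2\alpha\|VW'^\top\|_*\le2\alpha\gamma.$$
This proves Part 1).

For Part 2), note that $\|VV^\top\|_{(m)}\le m$. If $\tau<\infty$, then $\gamma=m$ with probability at least $\frac1{16}\ge\frac\alpha8$. If $\tau=\infty$, then either $\gamma=m$, or $w'$ is never stopped and
$$\gamma\ge\tfrac\alpha2F(2\theta)\ge\tfrac\alpha2\big(\|VV^\top\|_{(m)}-2\theta m\big).$$
Since $\gamma\ge0$, Part 2) follows in every case. ∎
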